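# A limit to the acceleration of the Super-Halley method: polynomial equations with known coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutiérrez and Hernández bound the error of the $m$th Super-Halley iterate by a real sequence, which converges only linearly when their majorizing polynomial has a double root. We show how little can be gained on quadratic and cubic systems in the $\ell^1$ norm, even by a method that is given all the coefficients. Let a step consist of a rational map of degree $D$, one root of a polynomial of degree $D$, and at most $\log_2D$ sign tests. In dimension $N\ge 2m$, more than $(m-12)/(24\log_2D)$ steps are needed to guarantee the same bound. For a double root and $8N^2\le D\le N^c$, with $c$ fixed, this order is attained. For a rational majorizing polynomial with a double root, computing $N$ binary digits of the solution is also P-hard.

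*Keywords:* Super-Halley method; Kantorovich assumptions; Quadratic operator; Lower bound; Parallel complexity

## 1. Introduction

The error of an iterative process is usually estimated with a real majorizing sequence. It is often easy to see that the estimate is sharp for that process. It is harder to decide whether a different process could do much better. We consider this question for the Super-Halley method, which can be written with two linear systems:

$$
x_{m+1}=x_m-\tfrac12(u_m+v_m),\qquad F'(x_m)u_m=F(x_m),\qquad [F'(x_m)-F''(x_m)u_m]\,v_m=F(x_m). \tag{1}
$$

Let $F$ be a twice differentiable operator between Banach spaces for which $\Gamma_0=F'(x_0)^{-1}$ exists. Suppose that $\|\Gamma_0F(x_0)\|\le a$, that $\|\Gamma_0F''(x_0)\|\le b$, that $\Gamma_0F''$ is $k$-Lipschitz, and that

$$
p(t)=\frac k6t^3+\frac b2t^2-t+a
$$

has two positive roots $r_1\le r_2$. Gutiérrez and Hernández [8, Lemma 3.1 and Theorem 3.5] proved that $F$ has a unique zero $x^*$ in $\overline B(x_0,r_1)$ and that

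$$
\|x^*-x_m\|\le r_1-t_m, \tag{2}
$$

where $\{t_m\}\subset[0,r_1)$ is the sequence (1) for $p$, with $t_0=0$. If $r_1<r_2$, this bound has order three, or four when $k=0$. If $r_1=r_2$, then [8, Lemmas 3.3 and 3.4]

$$
r_14^{-m}\le r_1-t_m\le r_13^{-m}. \tag{3}
$$

The method is at its best on quadratic operators, and the usual lower bounds say nothing about these. Such bounds, from Ref. [3] to the recent Refs. [4,9], concern methods that must learn the operator from evaluations. A quadratic operator is completely determined by the values $F(x_0)$, $F'(x_0)$, $F''(x_0)$ used in the first iteration. Moreover, in one variable the linear rate (3) is avoidable. One square root solves the equation, and without radicals Newman's approximations [13] give $m$ digits with a rational function of degree $O(m^2)$.

In this paper we prove that no such shortcut exists for systems in the $\ell^1$ norm, when the dimension is at least proportional to $m$. Section 2 constructs equations that satisfy the hypotheses above and whose solutions record a prescribed sequence of quadratic maps. Section 3 deals with algebraic processes that receive all the coefficients. With steps of degree $D$ and few sign tests, the number of iterations in (2) can be divided by at most $O(\log D)$, for all admissible $a,b,k$. When $r_1=r_2$, a classical method attains this factor for a range of degrees polynomial in the dimension. Section 4 proves P-hardness when $r_1=r_2$, which covers every efficient parallel algorithm unless NC = P. We make no claim for a fixed dimension or for other norms.

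Several ingredients are known. The construction rests on the relation between Newton's method and the Strahler number of a tree [5,14]. Degree growth as a lower bound for parallel computation appears in Kung [11]. Counting sign regions follows Ben-Or [2] and Mulmuley [12], and Telgarsky [15] used the oscillations of an iterated folding map in a similar way. Quadratic maps of probability vectors were used to simulate computations in Ref. [1]. For general non-negative polynomial systems, deciding whether a component of the least solution vanishes is P-complete, since it is the emptiness problem for context-free grammars [10]. There, no Kantorovich condition is imposed, and a non-zero component may be doubly exponentially small. What is new here is that the obstructions occur under the hypotheses of Ref. [8], at accuracies that (1) reaches in a comparable number of iterations.

## 2. Polynomial equations in $\ell^1$

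We fix $a>0$ and $b,k\ge0$ such that $p$ has two positive roots $r_1\le r_2$. The norm of $\mathbb R^N$ is $\|x\|=\sum|x_i|$. Let $\mathcal K_N$ be the class of polynomial operators $F:\mathbb R^N\to\mathbb R^N$ of degree at most three such that

(i) $F'(0)=-I$;

(ii) $\|F(0)\|\le a$;

(iii) $\|F''(0)\|\le b$ and $\|F'''\|\le k$.

These operators satisfy the hypotheses of Section 1 with $x_0=0$, and they are quadratic if $k=0$. We can always increase $N$ by adding equations $-x_i=0$.

Let $\{z_\ell\}$ be the Newton sequence for $p$, with $z_0=0$.

**Lemma 2.1.** *For $0\le t<r_1$ we have*

$$
2p(t)\ge(r_1-t)\,|p'(t)|. \tag{4}
$$

*The sequence $\{z_\ell\}$ is increasing, $0<r_1-z_{\ell+1}\le\frac12(r_1-z_\ell)$, and $z_\ell\le t_\ell$.*

**Proof.** On $[0,r_1]$ the function $-p'$ is concave and non-negative. Its integral over $[t,r_1]$ is $p(t)$, and this gives (4). Since $p$ is strictly convex and decreasing there, the Newton map sends $t$ into $(t,r_1)$. By (4), it covers at least half the distance to $r_1$.

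The Newton map is increasing, because its derivative is $L_p=pp''/p'^2\ge0$. The Super-Halley correction is the Newton correction multiplied by $1+L_p/(2(1-L_p))$. This factor is at least $1$, since $L_p\le\frac12$ [8, Lemma 2.2]. Hence $z_\ell\le t_\ell$ by induction. □

Now take a finite set $\Lambda$ of *labels*, an integer $M\ge1$, maps $R_0,\dots,R_{M-1}:\Lambda\times\Lambda\to\Lambda$, and a probability vector $\mu_0$ on $\Lambda$. Define probability vectors $\mu_1,\dots,\mu_M$ by

$$
\mu_{\ell+1}(\gamma)=\sum_{R_\ell(\alpha,\beta)=\gamma}\mu_\ell(\alpha)\mu_\ell(\beta). \tag{5}
$$

Thus $\mu_{\ell+1}$ is the law of $R_\ell(\alpha,\beta)$ when $\alpha$ and $\beta$ are independent with law $\mu_\ell$.

Let $N=(M+1)|\Lambda|$. We index the basis vectors of $\mathbb R^N$ by pairs $(\ell,\alpha)$, with *level* $0\le\ell\le M$ and label $\alpha\in\Lambda$. We regard $\mu_\ell$ as a vector of $\mathbb R^N$ supported on level $\ell$.

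For $j=2,3$ we define a $j$-linear map $B_j$, not necessarily symmetric, on $j$-tuples of basis vectors. Let $\ell$ be the highest level in the tuple.

- If $\ell$ occurs only once, or if $\ell=M$, the value is the first vector of level $\ell$ in the tuple.
- Otherwise the value is the basis vector $(\ell+1,R_\ell(\alpha,\beta))$, where $\alpha,\beta$ are the labels of the first two vectors of level $\ell$.

Finally, put

$$
F(x)=a\mu_0-x+\frac b2B_2(x,x)+\frac k6B_3(x,x,x). \tag{6}
$$

**Lemma 2.2.** *The operator (6) belongs to $\mathcal K_N$, and its zero in $\overline B(0,r_1)$ is*

$$
x^*=\sum_{\ell=0}^Mw_\ell\mu_\ell,\qquad w_\ell=z_{\ell+1}-z_\ell\quad(\ell<M),\qquad w_M=r_1-z_M.
$$

**Proof.** Each $B_j$ sends tuples of basis vectors to basis vectors, so it has norm one. Its symmetrization has norm at most one, and (i)–(iii) follow.

Let $\ell=\max(\ell_1,\dots,\ell_j)$. By (5), the vector $B_j(\mu_{\ell_1},\dots,\mu_{\ell_j})$ equals $\mu_{\ell+1}$ if $\ell<M$ and the maximum is attained more than once. In every other case it equals $\mu_\ell$. So for $x=\sum w_\ell\mu_\ell$ we have $x+F(x)=\sum w'_\ell\mu_\ell$, with certain numbers $w'_\ell$.

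Fix $\ell<M$. A tuple produces a level at most $\ell$ exactly when either all its levels are below $\ell$, or one equals $\ell$ and the others are below $\ell$. Since $\sum_{i<\ell}w_i=z_\ell$, we obtain

$$
\begin{aligned}
\sum_{i\le\ell}w'_i&=a+\frac b2\left(z_\ell^2+2z_\ell w_\ell\right)+\frac k6\left(z_\ell^3+3z_\ell^2w_\ell\right)\\
&=z_\ell+w_\ell+p(z_\ell)+p'(z_\ell)w_\ell=z_{\ell+1}.
\end{aligned}
$$

Summing over all tuples gives $\sum_{i\le M}w'_i=r_1+p(r_1)=r_1$. Therefore $w'_\ell=w_\ell$ for every $\ell$, and $F(x)=0$. As $\|x\|=r_1$, uniqueness gives $x=x^*$. □

The last level of $x^*$ thus contains the result of $M$ successive quadratic maps. It is multiplied by $r_1-z_M$, which is at least the bound (2) for $m=M$.

## 3. Algebraic processes

Let $n\ge1$, $D\ge2$ and $\tau\ge1$ be integers. A *process of type* $(n,D,\tau)$ acts on a finite list $\xi$ of real numbers, the *state*, which initially consists of the coefficients of $F$. It performs $n$ steps, each with three parts.

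(A) The state is replaced by $(P_1(\xi),\dots,P_l(\xi))/P_0(\xi)$. The $P_i$ are real polynomials of degree at most $D$, and $l$ is arbitrary.

(B) Optionally, one real root of a monic polynomial of degree at most $D$ is appended to the state. The coefficients of this polynomial are entries of the state. The root is selected by a function of the coefficients that is continuous on its domain.

(C) The signs ($-$, $0$ or $+$) of at most $\tau$ entries are recorded.

All choices in a step may depend in any way on $N,a,b,k$ and on the signs recorded earlier. The result $\hat x$ consists of the first $N$ entries of the last state. The process must be defined for all the inputs under consideration.

Memory, real constants and the number of operations in (A) are unrestricted. Part (B) includes a square root, or the $i$th eigenvalue of a symmetric matrix of order at most $D$. By Cramer's rule, an iteration of (1) on $\mathcal K_N$ takes two steps of degree $3N+1$, without roots or tests.

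We write

$$
W=\left(\min\{3^\tau D^2,\;3\tau D^{\,n+1}\}\right)^n.
$$

Before proving the lower bound we need two lemmas. The first limits the oscillations of a process.

**Lemma 3.1.** *Suppose that the initial state of a process of type $(n,D,\tau)$ is an affine function of $\zeta\in[0,1]$. Let $\psi$ be a linear functional on $\mathbb R^N$. Then $[0,1]$ can be partitioned into at most $W$ intervals, single points allowed, on each of which $\psi(\hat x)$ has constant sign.*

**Proof.** The tests in the last step do not affect the result, so we replace them by the test of $\psi(\hat x)$.

Let $\pi$ be a possible list of the signs recorded before step $j$. There are at most $3^{\tau(j-1)}$ such lists. Let $S_\pi$ be the set of parameters that produce $\pi$. We claim that, after parts (A) and (B) of step $j$, the state on $S_\pi$ has the form $(\sigma_1,\dots,\sigma_l)/\sigma_0$, with the following properties.

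- The $\sigma_i$ are continuous on $S_\pi$, and $\sigma_0$ does not vanish.
- There are square matrices $A_0(\zeta),\dots,A_l(\zeta)$ of a common order at most $D^j$, whose entries are polynomials of degree at most $D^j$.
- For each $\zeta\in S_\pi$, some vector $v\ne0$ satisfies $A_i(\zeta)v=\sigma_i(\zeta)v$ for all $i$.

The initial state has these properties for $j=0$, with $\sigma_0=1$ and matrices of order one.

In part (A), the new functions are $\sigma_0^DP_i(\sigma_1/\sigma_0,\dots,\sigma_l/\sigma_0)$. These are homogeneous polynomials of degree $D$ in the old functions. Substitute the old matrices in them, with the factors in any fixed order. The same $v$ is a common eigenvector, the order is unchanged, and the bound on the degrees is multiplied by $D$.

In part (B), let the selected root $y$ satisfy $y^d+\sum_{q<d}(\sigma_{i_q}/\sigma_0)y^q=0$. The new function $\sigma_0y$ is continuous. Replace $v$ by $(v,yv,\dots,y^{d-1}v)$, and each old matrix by the block diagonal matrix with $d$ copies of it. To $\sigma_0y$ assign the block matrix with $A_0$ on the superdiagonal, last block row $(-A_{i_0},\dots,-A_{i_{d-1}})$, and zeros elsewhere. The eigenvector relations hold, the degrees do not increase, and the order is multiplied by $d\le D$. This proves the claim.

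A quantity tested in step $j$ is therefore of the form $\sigma/\sigma_0$, where $\sigma$ is continuous on $S_\pi$ and is an eigenvalue of a matrix $A(\zeta)$ of order and degree at most $D^j$. Write

$$
\det(yI-A(\zeta))=y^\kappa\chi(\zeta,y),\qquad \chi(\cdot,0)\not\equiv0.
$$

The polynomial $\chi(\cdot,0)$ has at most $D^{2j}$ zeros. Let $J\subset S_\pi$ be an interval that contains none of them. If $\sigma(\zeta_0)=0$ with $\zeta_0\in J$, then $\chi(\zeta,\sigma(\zeta))\ne0$ near $\zeta_0$. This forces $\sigma=0$ near $\zeta_0$. So the zero set of $\sigma$ is open and closed in $J$, and $\sigma/\sigma_0$ has constant sign on $J$.

Thus each $\pi$ has a set of at most $\tau D^{2j}$ exceptional points. Suppose that $[0,1]$ is partitioned into $W_{j-1}$ intervals on which the signs recorded before step $j$ are constant, where $W_0=1$. Cut each interval at the exceptional points of its own list $\pi$. Every cut adds at most two intervals, and each exceptional point of $\pi$ lies in at most one interval. Hence

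$$
W_j\le W_{j-1}+2\tau D^{2j}\min\{3^{\tau(j-1)},W_{j-1}\}.
$$

The second term of the minimum gives $W_j\le3\tau D^{2j}W_{j-1}$, so $W_n\le(3\tau D^{n+1})^n$. To use the first term, put $X=3^\tau D^2\ge12$. If $W_{j-1}\le X^{j-1}$, then

$$
W_j\le X^{j-1}+2\tau3^{-\tau}X^j\le\left(\tfrac1{12}+\tfrac23\right)X^j\le X^j.
$$

So $W_n\le X^n$ as well. □

**Lemma 3.2.** *Let $f(\zeta)=1-\left(1-4\zeta^2(1-\zeta)^2\right)^{16}$, and let $f^{s}$ be its $s$th iterate. There are $2^s+1$ increasing points of $[0,1]$ at which $f^s$ takes alternately the values $1/64$ and $63/64$.*

**Proof.** The function $f$ is symmetric about $\frac12$ and strictly increasing on $[0,\frac12]$. From $f(\zeta)\le64\zeta^2$ we get $f(\frac1{64})\le\frac1{64}$. Also,

$$
f(\tfrac12)=1-(\tfrac34)^{16}>1-\tfrac1{81}>\tfrac{63}{64}.
$$

So every point of $J=[\frac1{64},\frac{63}{64}]$ has one preimage in each half of $J$.

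For $s=0$ take the endpoints of $J$. Given $L$ alternating points of $J$ for $f^s$, take their $2L$ preimages. Those in the left half appear in the same order, and those in the right half in the reverse order. Deleting one of the two central preimages leaves $2L-1$ alternating points for $f^{s+1}$. □

**Theorem 3.3.** *Let $s\ge1$ and $N\ge12s+2$. There are operators $F_\zeta\in\mathcal K_N$, $0\le\zeta\le1$, and a set $Z$ of $2^s+1$ parameters with the following properties. Only the constant term of $F_\zeta$ depends on $\zeta$, and it does so affinely. Every process of type $(n,D,\tau)$ with $2W\le2^s$ has error*

$$
\|\hat x-x^*\|\ge\tfrac{31}{32}(r_1-z_{6s})\ge\tfrac{31}{32}(r_1-t_{6s})
$$

*for more than a quarter of the parameters in $Z$.*

**Proof.** In (6) take $\Lambda=\{0,1\}$, $M=6s$ and $\mu_0(1)=\zeta$. For the maps $R_\ell$, repeat $s$ times the list of Boolean operations

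$$
\text{XOR},\ \text{AND},\ \text{OR},\ \text{OR},\ \text{OR},\ \text{OR}.
$$

By (5), XOR, AND and OR change $q=\mu_\ell(1)$ into $2q(1-q)$, $q^2$ and $1-(1-q)^2$, respectively. One pass through the list therefore applies $f$, and $\mu_M(1)=f^s(\zeta)$.

Let $\psi(x)=x_{(M,1)}-x_{(M,0)}$, so that $|\psi(x)|\le\|x\|$. By Lemma 2.2,

$$
\psi(x^*)=(r_1-z_M)\left(2f^s(\zeta)-1\right).
$$

On the set $Z$ given by Lemma 3.2, this takes alternately the values $\pm\frac{31}{32}(r_1-z_M)$. Call a point of $Z$ *bad* if $\psi(\hat x)$ and $\psi(x^*)$ do not have the same sign there. At a bad point the stated inequalities hold, the second one by Lemma 2.1.

Among the $2^s$ pairs of consecutive points of $Z$, at most $W-1$ have their two points in different intervals of Lemma 3.1. Each remaining pair contains a bad point, and each point belongs to at most two pairs. So there are at least $(2^s-W+1)/2>(2^s+1)/4$ bad points. □

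**Note.** The set $Z$ does not depend on the process. Hence a random choice among such processes also makes this error, for some $\zeta\in Z$, with probability greater than $1/4$.

**Corollary 3.4.** *Let $N\ge2m$. Suppose that a process of type $(n,D,\tau)$ satisfies $\|\hat x-x^*\|\le r_1-t_m$ for every $F\in\mathcal K_N$. Then*

$$
n>\frac{m-12}{24\log_2D}\quad\text{if }\tau\le\log_2D,\qquad\qquad n(n+4)>\frac{m-12}{6\log_2D}\quad\text{if }\tau\le D.
$$

**Proof.** We may assume $m\ge13$. Take $s=\lfloor(m-1)/6\rfloor$, so that $12s+2\le N$. By Lemma 2.1,

$$
r_1-t_m\le r_1-z_m\le\tfrac12(r_1-z_{6s}).
$$

Theorem 3.3 then forces $\log_2W>s-1\ge(m-12)/6$. Finally, $W\le D^{4n}$ in the first case and $W\le D^{n(n+4)}$ in the second. □

**Corollary 3.5.** *Let $r_1=r_2$ and fix $c\ge1$. Suppose that, for all $n$ and all $N\ge2$, some process with $n$ steps and $D,\tau\le N^c$ has error at most $\varepsilon_n$ on $\mathcal K_N$. Then $\varepsilon_n\ge\exp(-Cn^2\log n)$ for $n\ge2$ and some constant $C$. In particular, no error bound independent of the dimension has R-order greater than one.*

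**Proof.** Take $m=\lceil C'n^2\log n\rceil$ and $N=2m$, and regard the process as one with $D=\tau=\lfloor N^c\rfloor$. If $C'$ is large enough in terms of $c$, the second inequality of Corollary 3.4 fails. Hence $\varepsilon_n>r_1-t_m\ge r_14^{-m}$, by (3). □

Next we show that the factor $\log D$ in Corollary 3.4 cannot be removed. We use the classical iteration obtained by truncating the inverse series [16].

**Theorem 3.6.** *Let $K\ge5$. There is a process of type $(n,8NK,1)$, without roots or tests, whose error on $\mathcal K_N$ is at most $r_1(2/\sqrt K)^n$. Each step requires a number of arithmetic operations polynomial in $N$ and $K$.*

**Proof.** Suppose that

$$
\|x\|\le t<r_1,\qquad\|F(x)\|\le p(t), \tag{7}
$$

as is the case for $x=0$ and $t=0$. From (i)–(iii) we get $\|F'(x)+I\|\le1+p'(t)<1$. Hence $\|F'(x)^{-1}\|\le1/|p'(t)|$. Also $\|F''(x)\|\le p''(t)$. Define $h_1=-F'(x)^{-1}F(x)$ and, for $j\ge2$,

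$$
h_j=-F'(x)^{-1}\left[\frac12\sum_{i+l=j}F''(x)(h_i,h_l)+\frac16\sum_{i+l+q=j}F'''(h_i,h_l,h_q)\right],
$$

where all indices are positive. Let $\eta_j\ge0$ be given by the same formulas for $p$ at $t$. By induction, $\|h_j\|\le\eta_j$. One step of the process replaces $x$ by $x'=x+\sum_{j\le K}h_j$. Put $t'=t+\sum_{j\le K}\eta_j$.

In the Taylor expansion of $F(x')$ at $x$, everything cancels except the quadratic and cubic terms whose indices have sum greater than $K$. The same happens for $p(t')$, whose remaining terms dominate those of $F(x')$. Thus $\|F(x')\|\le p(t')$ and $\|x'-x\|\le t'-t$.

Let $\rho=r_1-t$. For $0\le\lambda\le1$, let $u(\lambda)$ be the unique solution in $[0,\rho]$ of $p(t+u)=(1-\lambda)p(t)$, that is, of

$$
|p'(t)|\,u=\lambda p(t)+\tfrac12p''(t)u^2+\tfrac k6u^3.
$$

By induction, every partial sum of $\sum\eta_j\lambda^j$ is at most $u(\lambda)$. So the series converges, and its sum solves this equation and equals $u(\lambda)$. In particular, $\sum\eta_j=\rho$. Infinitely many $\eta_j$ are positive, so $t'<r_1$ and (7) is preserved.

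By (4), the quotient $p(t)/(r_1-t)^2$ is non-decreasing. This gives $\rho-u(\lambda)\le\rho\sqrt{1-\lambda}$. With $\lambda=1-1/K$ we obtain

$$
(1-e^{-1})(r_1-t')\le\sum_{j\ge1}\eta_j(1-\lambda^j)\le\frac{\rho}{\sqrt K}.
$$

Hence $r_1-t'\le2\rho/\sqrt K$. The iterates therefore converge to a zero in $\overline B(0,r_1)$, with the stated error.

It remains to bound the degree in $x$ and the coefficients of $F$. The polynomial $\Delta=\det F'(x)$ has degree at most $3N$. By Cramer's rule and induction, $\Delta^{2j-1}h_j$ is a polynomial of degree at most $(3N+1)(2j-1)$. So the new state has common denominator $\Delta^{2K-1}$ and degree at most $8NK$. The operation count follows from the recurrence. □

**Corollary 3.7.** *Let $r_1=r_2$, $N\ge\max\{2m,16\}$, $8N^2\le D\le N^c$ and $\tau\le\log_2D$. The least number $n$ of steps that guarantees the error $r_1-t_m$ on $\mathcal K_N$ satisfies*

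$$
\frac{m-12}{24c\log_2N}<n\le\left\lceil\frac{8m}{\log_2N}\right\rceil .
$$

**Proof.** The lower bound is Corollary 3.4. For the upper bound, take $K=N$ in Theorem 3.6, and use $2/\sqrt N\le N^{-1/4}$ and (3). □

## 4. Boolean complexity for a double root

The processes of Section 3 extract only one root in each step, and they do not operate on digits. Both restrictions can be removed at the price of a standard conjecture. Recall that NC is the class of problems solved by uniform Boolean circuits of polynomial size and polylogarithmic depth.

**Theorem 4.1.** *Fix rational $a,b,k$ with $r_1=r_2$. The following problem is P-hard under logarithmic-space reductions: given $F\in\mathcal K_N$ with rational coefficients, and a component of $x^*$ known to be either $0$ or at least $2^{-N}$, decide which case holds. Consequently, unless NC = P, no NC algorithm approximates $x^*$ within $2^{-N}/3$ for all such $F$.*

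**Proof.** Evaluating a monotone Boolean circuit is P-complete [7]. Number its gates $1,\dots,g$, inputs included. We may assume that each AND or OR gate $i$ has two arguments $i_1,i_2<i$, and that $g$ is the output.

In (6) take $\Lambda=\{1,\dots,g\}\times\{0,1,2\}$ and $M=8g^2$. Let $\mu_0$ give mass $1/g$ to $(i,2)$ if $i$ is a true input, and to $(i,0)$ for every other gate $i$. All the maps $R_\ell$ are equal to the map

$$
R\big((i,v),(j,w)\big)=(i,v'),
$$

where $v'=v$ except in the following cases:

- $i$ is an OR gate, $j\in\{i_1,i_2\}$ and $w=2$; then $v'=2$;
- $i$ is an AND gate, $v=0$ and $(j,w)=(i_1,2)$; then $v'=1$;
- $i$ is an AND gate, $v=1$ and $(j,w)=(i_2,2)$; then $v'=2$.

The coefficients of (6) can be written down in logarithmic space.

By induction on $\ell$, we have $\mu_\ell(i,2)>0$ only if gate $i$ is true, and $\mu_\ell(i,1)>0$ only if $i$ is an AND gate whose first argument is true.

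Conversely, we claim that if gate $i$ is true, then

$$
\mu_\ell(i,2)\ge\frac1{2g}\qquad\text{for }8gi\le\ell\le M. \tag{8}
$$

Take independent labels $\alpha_0,\beta_0,\beta_1,\dots$, where $\alpha_0$ has law $\mu_0$ and $\beta_\ell$ has law $\mu_\ell$. Put $\alpha_{\ell+1}=R(\alpha_\ell,\beta_\ell)$. Then $\alpha_\ell$ has law $\mu_\ell$. Its first entry is constant in $\ell$ and uniformly distributed, and its second entry never decreases. This proves (8) for inputs.

Let $i$ be a true AND gate, and assume (8) for the earlier gates. Consider two consecutive blocks of $4g$ indices, starting at $\ell=8g(i-1)$. The probability that $\beta_\ell=(i_1,2)$ somewhere in the first block, and $\beta_\ell=(i_2,2)$ somewhere in the second, is at least

$$
1-2\left(1-\frac1{2g}\right)^{4g}\ge1-2e^{-2}>\frac12 .
$$

This event is independent of $\alpha_0$. If it occurs and the first entry of $\alpha_0$ is $i$, then $\alpha_\ell=(i,2)$ for all $\ell\ge8gi$. For a true OR gate, a single occurrence of $(j,2)$ with $j$ a true argument suffices. This proves (8).

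By Lemma 2.2, the component of $x^*$ with level $M$ and label $(g,2)$ is zero if the circuit is false. If the circuit is true, then by Lemma 2.1 and (3) this component is at least

$$
\frac{r_1-z_M}{2g}\ge\frac{r_14^{-M}}{2g}.
$$

Since $N=3g(M+1)$, this exceeds $2^{-N}$ once $g$ is larger than a constant depending on $r_1$. That can be arranged by adding unused inputs. □

**Note.** For fixed $a,b,k$ with $r_1<r_2$, the bound (2) falls below $2^{-N}$ after $O(\log N)$ iterations. Theorem 4.1 shows that, unless NC = P, no change of method restores a polylogarithmic number of NC steps when the two roots meet.

## 5. Examples

We write out the system of Theorem 3.3 in the simplest case, and then consider a nearly double root.

**Example 1.** Let $a=\frac12$, $b=1$ and $k=0$. Then $r_1=r_2=1$, $z_\ell=1-2^{-\ell}$ and $t_m=1-4^{-m}$. Denote the two unknowns of level $\ell$ by $U_\ell$ and $V_\ell$, and put

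$$
S_\ell=\sum_{i<\ell}(U_i+V_i)\quad(\ell<M),\qquad S_M=\sum_{i<M}(U_i+V_i)+\tfrac12(U_M+V_M).
$$

The system is $U_0=(1-\zeta)/2$, $V_0=\zeta/2$ and, for $1\le\ell\le M$,

$$
2(1-S_\ell)V_\ell=Q_{\ell-1},\qquad 2(1-S_\ell)U_\ell=(U_{\ell-1}+V_{\ell-1})^2-Q_{\ell-1}.
$$

Here $Q_\ell$ is $2U_\ell V_\ell$ if $\ell\equiv0\pmod 6$, it is $V_\ell^2$ if $\ell\equiv1\pmod6$, and it is $2U_\ell V_\ell+V_\ell^2$ otherwise.

For $M=6s$ the solution has $V_M=2^{-6s}f^s(\zeta)$. By (2), the Super-Halley method has error at most $2^{-6s}$ after $3s$ iterations. By Theorem 3.3, a single rational map that has error below $\frac{31}{32}2^{-6s}$ for every $\zeta$ must have degree exponential in $s$. For a scalar quadratic equation, degree $O(s^2)$ is enough.

**Example 2.** Let $a=1-\omega$, $b=2\omega$ and $k=0$, with $0<\omega\le\frac12$. Then (6) becomes

$$
x=(1-\omega)\mu_0+\omega B_2(x,x).
$$

This is a multilinear PageRank equation [6] with damping factor $\omega$. Here $r_1=1$ and $\theta=r_1/r_2=\omega/(1-\omega)$. Theorem 4.1 shows that computing $N$ digits of the multilinear PageRank vector is P-hard for $\omega=\frac12$.

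Now choose $\omega<\frac12$ so that $\theta=1-4^{-m}$. Since $\theta^{4^m}\ge\frac14$, the error formula of [8, Lemma 3.3] gives

$$
r_1-t_m=(r_2-r_1)\frac{\theta^{4^m}}{1-\theta^{4^m}}\ge\frac{4^{-m}}3 .
$$

By Corollary 3.4, in dimension $N\ge2m$, any process with $\tau\le\log_2D$ needs more than $(m-12)/(24\log_2D)$ steps to guarantee the error $4^{-m}/3$. The Super-Halley bound has order four in this case, but it begins with a linear phase of about $\log_4(1/(1-\theta))$ iterations. These processes can shorten that phase by at most a factor $O(\log D)$.
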